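# Optimal block length for certified tomography of the nearest-neighbour Néel quench

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix product state (MPS) tomography certifies the state of $N$ spins from its reductions to blocks of $k$ neighbours. After a nearest-neighbour quench of duration $t$, blocks of length $O(t+\log N)$ are known to suffice. Here we determine the shortest sufficient length, including its leading constant, for the Néel state evolving under nearest-neighbour XY couplings $J$. The result covers times from any positive constant up to a small power of $N$. At fixed time the threshold is $\ln N/(4\ln\ln N)$. For $Jt\gg\ln N$ it is about $2.84\,Jt$, although correlations extend over $4Jt$ sites. Below the threshold no certificate based on the reductions can succeed, because they are shared by a mixed state whose overlap with every pure state tends to zero. On a ring the agreement is exact. On an open chain it is closer than $N^{-A}e^{-AJt}$ for every fixed $A$. We also show that, on a ring, using blocks shorter than the light cone by a fixed fraction requires a precision that is exponential in $t$. The proofs rest on a weighted rational approximation problem for the exponential function, which we solve up to polynomial factors.

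---

MPS tomography estimates the state of a spin chain from its local reductions. It certifies the estimate by the energy of a parent Hamiltonian, with no assumption about the state in the laboratory [1]. Lanyon, Maier and co-workers applied the method to a trapped-ion quench from the Néel state [2]. They also proved that blocks of length $O(t+\log N)$ suffice whenever a product state evolves under bounded nearest-neighbour interactions. Since tomography of a block has a cost exponential in its length, it matters how far that length can be reduced.

The known sufficient lengths come from light cones. This holds for Ref. [2], for its extension to other lattices [3] and for results on shallow circuits [4]. Fidelity witnesses for free fermions use the entries of the correlation matrix wherever those of the target are appreciable [5]. GHZ-type examples show that some growth of the blocks with time is unavoidable. We know of no earlier lower bound that grows with $N$ for a fixed Hamiltonian at a fixed time. Nor does the size of the MPS suggest the answer: at fixed time the logarithm of the bond dimension is only $\widetilde O(\sqrt{\log N})$ [6].

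A lower bound requires a second state with the same reductions. Such states have been studied through entropy maximisation [7]. For free-fermion quenches, Surace, Piani and Tagliacozzo considered deleting the distant correlations, and observed that this can violate positivity [8].

We study the nearest-neighbour version of the quench in Ref. [2],

$$
H=J\sum_j(\sigma_j^+\sigma_{j+1}^-+\sigma_j^-\sigma_{j+1}^+),\qquad |\Phi(t)\rangle=e^{-iHt}|{\uparrow\downarrow\uparrow\downarrow\cdots}\rangle ,
$$

with $J>0$, on a ring or an open chain of even length $N$. If the reductions are known to accuracy $\delta$, the best fidelity that can be certified, for any pure estimate, is

$$
F_k^\delta=\max_{\Psi}\ \min\big\{\langle\Psi|\rho|\Psi\rangle:\ \|\rho_I-\Phi(t)_I\|_1\le\delta\ \text{ for all blocks } I \text{ of } k \text{ neighbours}\big\}.
$$

The minimum runs over all states of the spins.

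Our answer involves a rate function $R(s)$, given parametrically by

$$
s=\frac{(2\lambda-1)^{3/2}}{\lambda^2-\lambda+1},\qquad
R=2\operatorname{arccosh}\lambda-\frac{2(2\lambda-1)\sqrt{\lambda^2-1}}{\lambda^2-\lambda+1},\qquad \lambda\ge\lambda_* . \tag{1}
$$

Here $\lambda_*\approx4.0966$ is the zero of the second expression in $(2,\infty)$. It corresponds to $s_*\approx1.4097$, and we set $R(s)=0$ for $s\ge s_*$. Define $\kappa$ by

$$
\kappa\,R(4Jt/\kappa)=\ln N. \tag{2}
$$

Let $N\to\infty$, with $Jt$ between a positive constant and a small power of $N$. We prove that the certifiable fidelity tends to one for $k\ge(1+\epsilon)\kappa$ and to zero for $k\le(1-\epsilon)\kappa$. The first statement needs only accuracy $N^{-2}e^{-O(Jt)}$. The second holds with exact data on the ring, and with any accuracy $N^{-A}e^{-AJt}$ on the open chain. The two limits of Eq. (2) are

$$
\kappa\sim\frac{\ln N}{4\ln\ln N}\quad(t\text{ fixed}),\qquad\qquad \kappa\sim\frac{4Jt}{s_*}\approx2.84\,Jt\quad(Jt\gg\ln N). \tag{3}
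$$

The first limit shows that no fixed block length works for all $N$, however brief the quench. The second differs from the light-cone picture. Entangled pairs separate by up to $4Jt$ sites, so blocks of length $3Jt$ contain none of the fastest pairs. Those blocks nevertheless determine the state. The light cone marks a different transition: on the ring, it separates polynomial from exponential demands on precision.

The idea of the proof is as follows. The quench multiplies the fermionic correlation matrix by $e^{-i\omega x}$, where $\omega=4Jt$ and $x\in[-1,1]$ is the rescaled single-particle energy. A polynomial $p$ of degree $k-1$ defines a parent Hamiltonian on blocks of length $k$. Its gap is set by $\min|p|$. The excess energy of $|\Phi(t)\rangle$ is set by $|p|\phi^2$, where $\phi$ is the phase of $pe^{i\omega x}$. We construct a polynomial for which the peaks of $|p|\phi^2$ are nearly equal. The alternating signs of its phase then yield a mixed state with the same reductions, so one polynomial gives both bounds.

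The link between Gaussian tensor networks, rational functions and parent Hamiltonians is known [9]. So is the use of equilibrium measures to place interpolation nodes [10], and the alternation step follows de la Vallée Poussin's classical argument. The unweighted approximation problem was studied by Jawecki and Singh [11], whose limiting frequency corresponds to $s=\pi/2$. The weight $|p|$ is what changes this number to $s_*$.

In conclusion, the block length of Ref. [2] can be lowered to $\kappa$ for this quench, and to leading order no further. Up to a constant factor, this quench is also the hardest among nearest-neighbour quenches from product states (Sec. V C). The results concern the information contained in the reductions. They do not restrict methods that use correlations between distant blocks, and they do not cover the power-law couplings of the experiment.

---

# Supplementary Material

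## I. OUTLINE AND NOTATION

Section II recalls the fermionic description. Section III reduces both bounds to statements about functions of one variable. Section IV constructs the required polynomial, and Section V proves the theorems.

Throughout, $n=k-1$, $\omega=4Jt$ and $1\le n<N/2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. From here on, $A\approx B$ means $n^{-C}\le A/B\le n^{C}$.

## II. BACKGROUND: FREE FERMIONS

Let $c_j$ be the Jordan–Wigner fermions and $\Pi$ their parity. The state $|\Phi(t)\rangle$ has $N/2$ fermions and parity $\Pi_0=(-1)^{N/2}$. In this parity sector $H=2J\sum X_{jl}c_j^\dagger c_l$, where $X$ is half the adjacency matrix. On the ring, the two corner entries of $X$ carry the sign $-\Pi_0$.

Within the sector, the parity-even spin operators on a block coincide with the even fermionic operators on that block. This includes blocks containing the bond $(N,1)$. Odd operators have zero expectation in any state of definite parity.

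Define $\Gamma_{jl}=2\langle c_l^\dagger c_j\rangle-\delta_{jl}$. The Néel state has $\Gamma=S=\operatorname{diag}(1,-1,1,\dots)$. Since $SX=-XS$, the state at time $t$ has

$$
\Gamma_t=e^{-i\omega X/2}Se^{i\omega X/2}=e^{-i\omega X}S .
$$

Write $f^\sharp(x)=\overline{f(-x)}$. If $f=f^\sharp$, then $f(X)S$ is Hermitian and its square is $|f|^2(X)$.

Every Hermitian $\Gamma$ with eigenvalues $\zeta_j\in[-1,1]$ defines a Gaussian state $\rho_\Gamma$, with

$$
\|\rho_\Gamma\|=\prod_j\frac{1+|\zeta_j|}{2}\le e^{-\operatorname{tr}(1-\Gamma^2)/4}. \tag{4}
$$

Theorem 1 of Ref. [12] bounds the trace norm of the difference of two Gaussian states by half that of the difference of their Majorana covariance matrices. In our notation it reads

$$
\|\rho_\Gamma-\rho_{\Gamma'}\|_1\le\|\Gamma-\Gamma'\|_1 . \tag{5}
$$

On the ring, $X$ has eigenvalues $\cos\theta$, with $\theta$ on a grid of spacing $2\pi/N$. Those in $(-1,1)$ are double. An entry of $e(X)$ between sites at ring distance $r$ equals $\pm N^{-1}\sum_\theta e(\cos\theta)\cos r\theta$.

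Call a function $e$ on the spectrum *invisible* if it is supported in $(-1,1)$ and $\sum_x e(x)q(x)=0$ for every polynomial $q$ of degree at most $n$. Because $\cos r\theta$ is a polynomial of degree $r$ in $\cos\theta$, the matrix $e(X)$ then vanishes between sites at distance at most $n$. If $e$ is invisible, so is $e^\sharp$.

## III. REDUCTION TO FUNCTIONS OF ONE VARIABLE

### A. A polynomial gives a certificate

The first lemma applies the parent Hamiltonian bound of Ref. [1].

**Lemma 1.** *Let $p=p^\sharp$ be a polynomial of degree at most $n$, and put $u=pe^{i\omega x}$. Suppose that on $[-1,1]$*

$$
1\le|p|\le p_{\max},\qquad |u|-\operatorname{Re}u\le\varepsilon<1 .
$$

*On the ring, suppose also that $2p_{\max}\,\omega^{N-n}/(N-n)!\le\varepsilon$. Then $F_k^\delta\ge1-N\varepsilon-Nkp_{\max}\delta$.*

*Proof.* Put $g=p(X)S$ and $G=-\sum g_{jl}(2c_j^\dagger c_l-\delta_{jl})$. The quadratic Hamiltonian $G$ has ground energy $-\operatorname{tr}|u|(X)$ and gap at least $2$.

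We have $g\Gamma_t=u(X)$. Hence $|\Phi(t)\rangle$ has energy $E_\Phi=-\operatorname{tr}u(X)$, which exceeds the ground energy by at most $N\varepsilon$. Also $g\Gamma_t+\Gamma_tg=2(\operatorname{Re}u)(X)>0$. So $g$ is positive definite on the $+1$ eigenspace of $\Gamma_t$ and negative definite on the $-1$ eigenspace. The ground state $|\Psi\rangle$ therefore has $N/2$ fermions.

On the ring, regard each term of $G$ as a spin operator on the shorter arc between its two sites. In the sector of parity $-\Pi_0$, this spin operator is the quadratic Hamiltonian built from $X'$, the matrix $X$ with its corner signs reversed. By the same argument its fermionic ground state has $N/2$ particles, and so lies outside that sector. The energy in the sector is thus at least $-\operatorname{tr}|u|(X')+2$.

Now $\operatorname{tr}X^j=\operatorname{tr}X'^j$ for $j<N$. Expanding $e^{i\omega x}$ to order $N-n-1$ gives $|\operatorname{tr}u(X)-\operatorname{tr}u(X')|\le N\varepsilon$.

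In either geometry, therefore,

$$
G\ge E_\Phi-2N\varepsilon+2(1-|\Psi\rangle\langle\Psi|)
$$

on the whole spin space. The operator $G$ is a sum of block terms whose norms add up to at most $2Nkp_{\max}$. Taking the expectation in $\rho$ proves the claim. ∎

### B. A contraction gives a mixed state with the same reductions

To bound $F_k^\delta$ from above, it suffices to find one admissible $\rho$ with small largest eigenvalue, since $F_k^\delta\le\|\rho\|$.

**Lemma 2.** *Let $X$ be the ring matrix, and let $f=f^\sharp$ be a function on its spectrum with $|f|\le1$. Suppose that:*

1. *the entries of $f(X)-e^{-i\omega X}$ at ring distance at most $n$ have modulus at most $\delta_1$;*
2. *$|f|\le1-\mu$ on a set $Y$ of $M$ consecutive distinct eigenvalues in $(0,\frac12)$;*
3. *$K_1:=\lfloor\mu M/(32n^2)\rfloor\ge k$.*

*Then on the ring $F_k^{\delta}\le2^{-K_1}$ for $\delta=k^2\delta_1$. If $\delta_1=0$ and $1\le d<k/2$, then on the open chain $F_{k-2d}^{\delta}\le e^{-K_1/k}$ for $\delta=k(C\omega/N)^d$.*

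*Proof.* We first make some modes maximally mixed. Choose $Z\subset Y$ with $|Z|=K_1$, and let $q$ have degree at most $n$. By Markov's inequality, $|q|$ is at least half its maximum over the convex hull of $Y$ on a subinterval of relative length $1/(4n^2)$. The spacings in $Y$ agree within a factor $2/\sqrt3$. So this subinterval contains at least $M/(8n^2)$ points of $Y$, and at least $M/(16n^2)$ points of $Y\setminus Z$. Hence

$$
\Big|\sum_{x\in Z}f(x)q(x)\Big|\le\frac{32n^2K_1}{M}\sum_{x\in Y\setminus Z}|q(x)|\le\mu\sum_{x\in Y\setminus Z}|q(x)| .
$$

By the Hahn–Banach theorem there is a function $b$ on $Y\setminus Z$, with $|b|\le\mu$, such that $e=b-f1_Z$ is invisible. Replace $f$ by $f+e+e^\sharp$. This preserves $f=f^\sharp$, the bound $|f|\le1$ and hypothesis 1. The kernel of $\Gamma=f(X)S$ now has dimension at least $4K_1>k$.

*Ring.* For each block, $\Gamma$ has a unit null vector vanishing on that block. Let $\tilde c$ be the corresponding mode. The unitary $\tilde c+\tilde c^\dagger$ commutes with $\rho_\Gamma$ and with every even operator $O$ on the block, and anticommutes with $\Pi$. So $\operatorname{tr}(\rho_\Gamma\Pi O)=0$.

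It follows that $\rho=(1+\Pi_0\Pi)\rho_\Gamma$ is a state of parity $\Pi_0$, with the same even fermionic block expectations as $\rho_\Gamma$. By Eq. (5), applied to each block, its reductions are within $k^2\delta_1$ of those of $|\Phi(t)\rangle$. By Eq. (4), $\|\rho\|\le2^{1-4K_1}\le 2^{-K_1}$.

*Open chain.* Let $X_o$ be the open-chain matrix. Put $U=e^{-i\omega X/2}$ and $U_o=e^{-i\omega X_o/2}$, and define

$$
\chi=\operatorname{diag}\big(\sin^{2d}(\pi j/N)\big),\qquad \bar\chi=(1-\chi^2)^{1/2},\qquad
\Gamma_o=U_o\big(\chi U^\dagger\Gamma U\chi+\bar\chi S\bar\chi\big)U_o^\dagger .
$$

The bracket is a compression of $U^\dagger\Gamma U\oplus S$, so its square is at most $\chi|f|^2(X)\chi+\bar\chi^2$. In particular $\|\Gamma_o\|\le1$. The matrix $|f|^2(X)$ has constant diagonal, and $N^{-1}\operatorname{tr}\chi^2=\binom{4d}{2d}4^{-2d}\ge1/k$. Hence $\operatorname{tr}(1-\Gamma_o^2)\ge4K_1/k$, and Eq. (4) gives $\|\rho_{\Gamma_o}\|\le e^{-K_1/k}$.

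It remains to compare the reductions. We have

$$
\Gamma_o-U_oSU_o^\dagger=T\Delta T^\dagger,\qquad T=U_o\chi U^\dagger,\qquad \Delta=\Gamma-e^{-i\omega X}S .
$$

Here $\|\Delta\|\le2$, and $\Delta$ vanishes at ring distance at most $n$. Write $T=e^{-i\omega\mathcal L/2}\chi$, where $\mathcal LA=X_oA-AX$.

We claim that $\|\mathcal L^d\chi\|\le(Cd/N)^d$. The matrix $\chi$ is a combination of the matrices $\operatorname{diag}(e^{2\pi imj/N})$ with $|m|\le d$, and the moduli of the coefficients sum to one. Conjugation by such a matrix turns $X$ into a matrix that commutes with $X$ and lies within $2\pi d/N$ of it. So the $d$-fold commutator of $X$ with $\chi$ has norm at most $(2\pi d/N)^d$. It differs from $\mathcal L^d\chi$ by

$$
\sum_j\binom dj(X_o^j-X^j)\chi(-X)^{d-j}.
$$

The nonzero columns of $X_o^j-X^j$ belong to sites within $d$ of an end, where $\chi\le(\pi d/N)^{2d}$. This proves the claim.

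By Taylor's theorem, $T$ is within $\delta_0=(C\omega/N)^d$ of a matrix $T_d$ that vanishes at ring distance $d$ or more. Then $T_d\Delta T_d^\dagger$ vanishes on every block of length $k-2d$. If $\delta_0\le1$, Eq. (5) bounds the error of each reduction by $6k\delta_0$. If $\delta_0>1$ that bound is trivial. ∎

## IV. WEIGHTED APPROXIMATION OF THE EXPONENTIAL

Differentiating Eq. (1) gives

$$
\frac{ds}{d\lambda}=-\frac{(\lambda-2)(\lambda+1)\sqrt{2\lambda-1}}{(\lambda^2-\lambda+1)^2},\qquad
\frac{dR}{ds}=-2\sqrt{\frac{\lambda^2-1}{2\lambda-1}},\qquad R-s\frac{dR}{ds}=2\operatorname{arccosh}\lambda . \tag{6}
$$

As $\lambda$ runs from $\lambda_*>4$ to infinity, $s$ decreases to zero and $R$ increases to infinity. We write $s_\lambda$ and $R_\lambda$ for their values, and define

$$
a^2=\frac{(2\lambda-1)^3}{(\lambda+1)^3(\lambda-1)},\qquad \tau=\frac{s_\lambda}{a},\qquad v_z=\sqrt{1-z^2}\quad(\operatorname{Re}v_z\ge0).
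$$

The number $a$ decreases with $\lambda$ and is below $0.96$. Put $a_1=0.98$. In this section we approximate $e^{-in\tau z}$ on $[-a,a]$.

### A. The distribution of the nodes

For an even probability measure $\nu$ on $[-a,a]$, define

$$
P(z)=\int\ln|v_z+v_y|\,d\nu(y)-\tau\operatorname{Re}v_z,\qquad V(z)=\int\ln|z-y|\,d\nu(y),\qquad D=P-V .
$$

Interpolation at nodes distributed as $\nu$ will give $|p|\approx e^{nP}$ and a phase error of size $e^{-2nD}$. To equalise the peaks of $|p|\phi^2$, we need $P-4D$ to be constant.

**Lemma 3.** *For $\lambda\ge\lambda_*$ there is an even probability measure $\nu$ on $[-a,a]$, depending continuously on $\lambda$, such that:*

1. *its density lies between $c(a^2-y^2)^{-1/2}$ and $C(a^2-y^2)^{-1/2}$;*
2. *$\int v_y^{-1}d\nu(y)=\tau$;*
3. *$P-4D$ is constant on $[-a,a]$, and $4D(0)=R_\lambda$.*

*Proof.* Put $\gamma=1/(\lambda(\lambda-1))$ and $\Xi(h)=-h+2\gamma h/(1-h^2)$. The equation $\Xi(h)=\xi$ is the cubic

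$$
Q(h)=h^3+\xi h^2-(1-2\gamma)h-\xi=0 .
$$

The odd map $\Xi$ has critical points $\pm h_-$ and $\pm h_+$, where $h_-^2=(\lambda-2)/\lambda$ and $h_+^2=(\lambda+1)/(\lambda-1)$. Substitution gives $\Xi(h_\pm)=-\xi_\pm$, with

$$
\xi_-=\frac{(\lambda-2)^{3/2}}{(\lambda-1)\sqrt\lambda},\qquad \xi_+=\frac{(\lambda+1)^{3/2}}{\lambda\sqrt{\lambda-1}},\qquad \frac{\xi_-}{\xi_+}=v_a,\qquad \frac{\xi_+}{1+\gamma}=\tau .
$$

The discriminant of $Q$ is $4(\xi^2-\xi_-^2)(\xi^2-\xi_+^2)$.

The map $\Xi$ sends $(h_-,h_+)$ bijectively onto $(\mathbb R\cup\{\infty\})\setminus[-\xi_+,-\xi_-]$. All its critical values are real. So the inverse extends to an analytic function $\eta(\xi)$ off the cut $[-\xi_+,-\xi_-]$. It has square-root branch points at the ends of the cut, and $\eta=1-\gamma/\xi+O(\xi^{-2})$ at infinity. Define

$$
\Lambda(\xi)=\ln\Big|\frac{1+\eta}{1-\eta}\Big|-\frac{\operatorname{Re}(3\eta+\xi)}{1+\gamma}.
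$$

This function is continuous on $\mathbb C$ and harmonic off the cut.

For $\xi\in(\xi_-,\xi_+)$, the roots of $Q$ are $\eta(\xi)$ and the non-real pair $h,\bar h=-\eta(-\xi\pm i0)$. Their sum is $-\xi$, and $|Q(1)|=|Q(-1)|$. So the expression defining $\Lambda$ sums to zero over the three roots. That expression is odd under $(\eta,\xi)\mapsto(-\eta,-\xi)$, and we obtain

$$
\Lambda(\xi)=2\Lambda(-\xi)\qquad(\xi_-\le\xi\le\xi_+). \tag{7}
$$

Since $d\eta/d\xi=(1-\eta^2)/Q'(\eta)$, the complex derivative $\Lambda'=2\partial_\xi\Lambda$ is

$$
\Lambda'(\xi)=-\frac{2\xi\eta}{(1+\gamma)Q'(\eta)} .
$$

At infinity it equals $-(1+\gamma)^{-1}+\xi^{-1}+O(\xi^{-2})$. Its singularities at the ends of the cut are integrable. Cauchy's formula therefore gives

$$
\Lambda'(\xi)=-\frac1{1+\gamma}+\int_{\xi_-}^{\xi_+}\frac{\varrho(\xi')\,d\xi'}{\xi+\xi'},\qquad \int\varrho=1, \tag{8}
$$

with $\varrho$ real and $\pi|\varrho(\xi)|=|\operatorname{Im}\Lambda'(-\xi+i0)|$.

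To evaluate $\varrho$, use $Q'(h)=2i\operatorname{Im}h\,(h-\eta)$, $|h|^2=\xi/\eta$ and $\operatorname{Re}h=-(\xi+\eta)/2$. The discriminant also equals $-4(\operatorname{Im}h)^2|h-\eta|^4$. Together these give

$$
|\varrho(\xi)|=\frac{\xi\,w(\xi)}{\pi(1+\gamma)\sqrt{(\xi_+^2-\xi^2)(\xi^2-\xi_-^2)}},\qquad w=\frac\xi\eta+\frac{\eta(\xi+\eta)}2 .
$$

Here $0.4<\xi<2$ and $\sqrt{1-2\gamma}<\eta<1$, so $c\le w\le C$. Thus $\varrho$ never vanishes, and it is positive because its integral is one. The substitution $\xi=\xi_+v_y$ turns it into the even probability measure

$$
d\nu(y)=\frac{w(\xi_+v_y)}{2\pi(1+\gamma)}\,\frac{dy}{\sqrt{a^2-y^2}} .
$$

This proves statement 1. Statement 2 is Eq. (8) at $\xi=0$, where $\Lambda'=0$.

Integrate Eq. (8), and use $v_y^2-v_z^2=z^2-y^2$ and the evenness of $\nu$. For some constant $\ell$,

$$
\Lambda(\xi_+v_z)=P(z)+\ell,\qquad \Lambda(-\xi_+v_z)=2V(z)-P(z)+\ell .
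$$

Equation (7) now reads $4D=P+\ell$ on $[-a,a]$. Finally $\eta(\xi_+)=\sqrt{\lambda^2-1}/\lambda$, so $4D(0)=\Lambda(\xi_+)=R_\lambda$. ∎

We record some consequences. Statement 2 gives $1\le\tau\le C$. It also shows that $P$, which is harmonic in the upper half-plane, has complex derivative

$$
z\int\frac{d\nu(y)}{v_y(v_z+v_y)} .
$$

This is continuous up to the real axis. At infinity, $P=\ln|z|-\tau\operatorname{Im}z+o(1)$.

Let a subscript $\perp$ denote the derivative $-\partial/\partial(\operatorname{Im}z)$ on the real axis, taken from above. Then $P$ is uniformly Lipschitz on $[-1,1]$, and

$$
\begin{aligned}
&P_\perp=0,\quad 0\le P(z)-P(0)\le Cz^2 &&(|z|\le1),\\
&\sqrt{1-z^{-2}}\le P_\perp\le C &&(|z|\ge1).
\end{aligned} \tag{9}
$$

For real $z$ we also have

$$
D\ge R_\lambda/4\ \ (|z|\le a),\qquad D\ge v_z^3/3\ \ (a\le|z|\le1),\qquad D=0\ \ (|z|\ge1). \tag{10}
$$

The first bound follows from statement 3 and Eq. (9). The second follows from $D=\int[\operatorname{artanh}(v_z/v_y)-v_z/v_y]\,d\nu(y)$. The third holds because $v_z$ is imaginary.

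We also allow $\lambda=\infty$, with $a=0$, $\tau=1$ and $\nu$ the unit mass at zero. Equations (9) and (10) remain valid.

### B. Polynomials with prescribed zero distribution

Define $-a=y_0<\dots<y_{2n+2}=a$ by $\nu([-a,y_j])=j/(2n+2)$. These points are symmetric about $y_{n+1}=0$. Call $(y_j,y_{j+1})$ the $j$-th *gap*. By Lemma 3, every gap has length between $ca/n^2$ and $Ca/n$.

**Lemma 4.** *Let $n\ge2$. Let $W$ be monic of degree $r\in\{2n,2n+1\}$, with its zeros in $r$ different gaps. For real $z$,*

$$
\ln|W(z)|\le rV(z)+C\ln n .
$$

*If $|z|\ge a_1$, then $\big|\ln|W|-rV\big|\le C$. If $z$ is at distance at least $c'a/n^2$ from all zeros, then $\ln|W|\ge rV-C'\ln n$, where $C'$ depends only on $c'$.*

*Proof.* The counting function of the zeros differs from $r\nu([-a,y])$ by at most $C$. Integration by parts bounds $\big|\ln|W(\zeta)|-rV(\zeta)\big|$ by $C$ times the variation of $y\mapsto\ln|\zeta-y|$ on $[-a,a]$. This variation is $O(1)$ for real $\zeta$ with $|\zeta|\ge a_1$, and $O(\ln n)$ for $\zeta=z+ia/n^3$.

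For the latter point, the density bound gives $0\le V(\zeta)-V(z)\le Cn^{-3/2}$. Also $|W(z)|\le|W(\zeta)|$. Under the distance hypothesis, $|W(\zeta)|\le(1+(c'n)^{-2})^{r/2}|W(z)|$. ∎

### C. The interpolant

We now interpolate at the inner nodes. A maximum principle controls the modulus of the interpolant, and a continuity argument keeps its zeros out of the upper half-plane.

**Lemma 5.** *There are constants $C_1,n_0$ with the following property. Let $n\ge n_0$, and let $\lambda<\infty$ satisfy $nR_\lambda\ge C_1\ln n$. Then there is a polynomial $p=p^\sharp$ of degree $n$ such that $u=pe^{in\tau z}=|u|e^{i\phi}$ obeys*

$$
|u|\approx e^{nP},\qquad |\phi|\le\min\{\tfrac1{20},\,n^Ce^{-2nD}\}\qquad\text{on }[-a,a].
$$

*On the middle third of the $j$-th gap, $(-1)^{j+1}\phi\approx e^{-2nD}$.*

*Proof.* Consider the $2n+1$ real linear equations

$$
\operatorname{Im}u(y_j)=0\qquad(1\le j\le2n+1) \tag{11}
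$$

on the $(2n+2)$-dimensional real space of polynomials of degree at most $n$. Written with divided differences, they depend continuously on $\lambda$ up to $\lambda=\infty$. There they say that $\operatorname{Im}u=O(z^{2n+1})$ on the real axis.

Call $\lambda$ *good* if there is a solution of degree $n$, with all zeros in the open lower half-plane, for which $|\phi'|<1/40$ on $[-a_1,a_1]$. We will show that every $\lambda\le\infty$ with $nR_\lambda\ge C_1\ln n$ is good.

*Step 1: estimates at a good parameter.* Scale $p$ so that its leading coefficient has modulus one and $p(0)>0$. The bound on $\phi'$ forces $\phi(y_j)=0$ at all inner nodes.

On the real axis, $|p|^2\phi'=n\tau|p|^2+\operatorname{Im}(p'\bar p)$. This equals $n\tau W$, with $W$ monic of degree $2n$. By Rolle's theorem, $W$ has one zero in each of the $2n$ inner gaps. For $\lambda=\infty$ we have $W=z^{2n}$.

The function $E=\ln|u|-nP$ is harmonic in the upper half-plane and tends to zero at infinity. On the real axis, the Cauchy–Riemann equations give

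$$
E_\perp=\phi'-nP_\perp,\qquad \phi'=n\tau\,We^{-2nV}\,e^{-2nD-2E}. \tag{12}
$$

By Lemma 4, $c\le We^{-2nV}\le C$ for $|z|\ge a_1$.

We use the barrier $B=\operatorname{Re}\frac{i}{z+3i}$. It satisfies $0\le B\le\frac13$ and $B_\perp=(9-z^2)/(9+z^2)^2$. By Eq. (9), $nP_\perp+B_\perp\ge1/40$ on the whole real axis.

If $E-B$ has a positive maximum, it is attained at a real point, where $\phi'\ge nP_\perp+B_\perp\ge1/40$. That point must have $|z|>a_1$. Equation (12) and $D\ge0$ then give $1/40\le Cne^{-2E}$ there.

If $E+B$ has a negative minimum, it is attained at a real point, where $\phi'\le nP_\perp-B_\perp$. On $[-1,1]$ this would give $\phi'\le-0.08$, whereas $\phi'>-1/40$. So that point has $|z|>1$ and $D=0$, and Eq. (12) gives $cne^{-2E}\le Cn$ there.

Consequently, on the closed upper half-plane,

$$
-C\le E\le\tfrac12\ln n+C. \tag{13}
$$

Equation (12) and Lemma 4 now give $|\phi'|\le n^Ce^{-2nD}$ on the real axis, with $C$ independent of $C_1$. By Eq. (10), we can choose $C_1$ and $n_0$ so that

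$$
|\phi'|\le1/80\qquad\text{on }[-a_1,a_1]. \tag{14}
$$

*Step 2: $\lambda=\infty$ is good.* Let $\vartheta_n$ be the reverse Bessel polynomial. It has degree $n$, its zeros have negative real part, and $\vartheta_n(y)/\vartheta_n(-y)=e^{2y}+O(y^{2n+1})$ [13]. So $p=\vartheta_n(-inz)$ solves Eq. (11) and has its zeros in the lower half-plane.

Here $W=z^{2n}$, so $\phi'\ge0$. The lower bound in Eq. (13) used only $\phi'>-1/40$. It therefore holds, and it implies Eq. (14).

*Step 3: the good set is open and closed.* Let $p$ be a good solution and $\tilde p$ any solution. On the real axis, $\operatorname{Im}(\tilde p\bar p)$ is a polynomial of degree at most $2n$ with $2n+1$ zeros, counted with multiplicity. So it vanishes. Since $p$ is coprime to its conjugate polynomial, $\tilde p$ is a real multiple of $p$.

The system (11) thus has full rank, and its solution varies continuously near a good parameter. This proves openness.

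Along a convergent sequence of good parameters, Eq. (13) gives a convergent subsequence of the polynomials. The limit has degree $n$ and, by Eq. (13), no zero in the closed upper half-plane. It also satisfies Eq. (14). This proves closedness. The parameter interval is connected, so all its points are good.

*Step 4: conclusion.* The polynomial $p^\sharp$ also solves Eq. (11), and has the same value at zero. Hence $p=p^\sharp$. Equation (13) gives $|u|\approx e^{nP}$.

Across one gap $nD$ changes by $O(1)$, by Lemma 3 and the Lipschitz bound on $P$. Integrating $\phi'$ from a node gives the upper bound on $|\phi|$.

The zeros of $\phi'$ are simple and interlace the nodes, and $\phi'>0$ in the last gap. So $\phi$ has sign $(-1)^{j+1}$ in the $j$-th gap.

Finally, let $z$ lie in the middle third of a gap. Then $\phi'$ has constant sign between $z$ and an endpoint of the gap at which $\phi=0$. The middle third of that segment is at distance at least $ca/n^2$ from every zero of $W$. There $|\phi'|\ge n^{-C}e^{-2nD}$, by Lemma 4 and Eqs. (12) and (13). Integration gives

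$$
|\phi(z)|\ge a\,n^{-C}e^{-2nD(z)} .
$$

This is the stated lower bound whenever $a\ge cn^{-2}$. **The lower bound in the last sentence of the lemma is asserted only under this condition**, which holds wherever we use it. ∎

## V. THE OPTIMAL BLOCK LENGTH

### A. Matching upper and lower bounds

The next theorem locates, up to factors polynomial in $k$ and $\omega$, the largest system that blocks of length $k$ can certify.

**Theorem 6.** *There are absolute constants $C,k_0$ such that the following holds. Let $k\ge k_0$, let $N\ge Ck$ be even, and let $\omega=4Jt\ge1/n$. Put*

$$
\mathcal N=e^{nR(\omega/n)},\qquad K=\frac{N}{k^C(1+\omega)\,\mathcal N}.
$$

*(a) On the ring and on the open chain, $F_k^\delta\ge1-k^CN\big(\mathcal N^{-1}+\delta e^{C\omega^2/n}\big)$.*

*(b) If $K\ge1$, then $F_k^0\le2^{-K}$ on the ring.*

*(c) If $K\ge1$ and $1\le d<k/2$, then $F_{k-2d}^\delta\le2^{-K}$ on the open chain, for $\delta=k(C\omega/N)^d$.*

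*Proof.* Write $s=\omega/n$.

(a) If $nR(s)<C_1\ln n$, the claim is trivial. Otherwise choose $\lambda$ with $s_\lambda=s$, so that $n\tau a=\omega$. Take $p$ from Lemma 5, set $z=ax$, and divide by the minimum of $|p|$ on $[-a,a]$.

By Eq. (9), that minimum is $\approx e^{nP(0)}$. Before the division, Lemmas 3 and 5 give

$$
|u|-\operatorname{Re}u\le|u|\phi^2\le n^Ce^{n(P-4D)}=n^Ce^{nP(0)}/\mathcal N .
$$

We may therefore take $\varepsilon=n^C/\mathcal N$ in Lemma 1, the claim being trivial if $\varepsilon\ge1$. Since $a\le s$, Eq. (9) allows $p_{\max}=n^Ce^{C\omega^2/n}$.

To check the extra hypothesis on the ring, note that $p_{\max}\le e^{Cn}$ and $e^{-R(s)}\ge(2\lambda)^{-2}\ge cs^4$. For $N/k$ large,

$$
\frac{\omega^{N-n}}{(N-n)!}\le\Big(\frac{esn}{N-n}\Big)^{4n}.
$$

So the hypothesis holds once $N/k$ exceeds an absolute constant.

(b), (c) Choose $\lambda$ with $nR_\lambda=\max\{nR(s),C_1\ln n\}$. For large $n$ we have $\min\{s,1\}\le s_\lambda\le s$. Since $s\ge n^{-2}$, this gives $a\ge cn^{-2}$, so all of Lemma 5 applies.

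Identify $x$ with $z=\omega x/(n\tau)$. Then $[-a,a]$ corresponds to $|x|\le s_\lambda/s$, and $1/(1+\omega)\le s_\lambda/s\le1$. The middle third of each gap therefore contains

$$
M=\Big\lfloor\frac{cN}{n^2(1+\omega)}\Big\rfloor
$$

consecutive eigenvalues of the ring matrix. Arrange them in $M$ disjoint tuples $(z_0,\dots,z_{2n+1})$, with $z_j$ in the $j$-th gap.

For each tuple put $w_j=\prod_{l\ne j}(z_j-z_l)^{-1}$. These divided-difference weights annihilate all polynomials of degree at most $2n$. Since $p$ has degree $n$, the function with values $w_jp(z_j)$ on the tuple is invisible.

The sign of $w_j$ is $(-1)^{j+1}$, which is the sign of $\phi(z_j)$. On $[-a,a]$ we have $V=\ln a+O(1)=O(\ln n)$. Lemmas 4 and 5 then give

$$
|w_ju(z_j)|\approx e^{n(P-2V)(z_j)}=e^{n(4D-P)(z_j)}\,e^{-2nD(z_j)} .
$$

By Lemma 3, the first factor on the right is the same at all points. Hence there is one number $\alpha>0$ such that $\beta_j=\alpha|w_ju(z_j)|$ satisfies

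$$
n^{-C}e^{-2nD(z_j)}\le\beta_j\le|\sin\phi(z_j)|
$$

for every $j$ and every tuple.

Define $f_1=e^{-i\omega x}+i\alpha w_jp(z_j)$ at these points, and $f_1=e^{-i\omega x}$ on the rest of the spectrum. The difference $f_1-e^{-i\omega x}$ is invisible. At the modified points,

$$
|f_1|^2=|1+i\alpha w_ju(z_j)|^2=1-2\beta_j|\sin\phi(z_j)|+\beta_j^2\le1-\beta_j^2 .
$$

In the gap immediately to the right of zero we have $0<x\le C/n$ and $4nD\le nR_\lambda+C$. So $\beta_j^2\ge n^{-C}/\mathcal N$ there.

The function $f=(f_1+f_1^\sharp)/2$ now satisfies Lemma 2 with $\delta_1=0$ and $\mu=n^{-C}/\mathcal N$. If the constant in the definition of $K$ is large enough, then $K_1\ge kK$. Both claims follow. ∎

**Corollary 7.** *There are absolute constants $c,C>0$ such that the following holds. Fix $\epsilon\in(0,1)$, $t_0>0$ and $A>0$. Let $N\to\infty$ through even values, with $t_0\le Jt\le N^c$, and let $\kappa$ solve Eq. (2).*

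1. *If $k\ge(1+\epsilon)\kappa$, then $F_k^\delta\to1$ in both geometries, for $\delta=N^{-2}e^{-CJt}$.*
2. *If $k\le(1-\epsilon)\kappa$, then $F_k^0\to0$ on the ring, and $F_k^\delta\to0$ on the open chain for $\delta=N^{-A}e^{-AJt}$.*

*Proof.* The function $L(n)=nR(\omega/n)$ vanishes for $n\le\omega/s_*$. By Eq. (6), its slope beyond that point is $2\operatorname{arccosh}\lambda>4$. So $\kappa$ is unique, and

$$
\omega/s_*\le\kappa\le\omega/s_*+\tfrac14\ln N .
$$

Also $\kappa\to\infty$, because $\omega\ge4t_0$. For $c$ small enough, every power of $\kappa$ and $\omega$ occurring in Theorem 6 is $o(N)$. The quantity $F_k^\delta$ is nondecreasing in $k$ and nonincreasing in $\delta$, so it suffices to treat one block length on each side.

For $k=\lceil(1+\epsilon)\kappa\rceil$ we have $\mathcal N\ge Ne^{4\epsilon\kappa-4}$ and $\omega^2/n\le s_*\omega$. Theorem 6(a) gives statement 1.

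For $k=\lfloor(1-\epsilon/2)\kappa\rfloor$ we have $\mathcal N\le\max\{1,Ne^{-2\epsilon\kappa}\}$, so $K\to\infty$. This settles the ring.

For the open chain take $d=\lfloor\epsilon\kappa/5\rfloor$. Eventually $k-2d\ge(1-\epsilon)\kappa$ and $k(C\omega/N)^d\le N^{-d/2}\le N^{-A}e^{-AJt}$. ∎

The limits in Eq. (3) follow from two facts. First, $R(s)=4\ln(1/s)+O(1)$ as $s\to0$. Second, $\kappa$ lies within $\frac14\ln N$ of $\omega/s_*$.

### B. The light cone sets the required precision

Corollary 7 certifies the state from blocks shorter than the light cone, using data accurate to $N^{-2}e^{-CJt}$. The final theorem shows that the exponential factor is necessary inside the cone and unnecessary outside it.

**Theorem 8.** *Fix $\epsilon\in(0,1)$. Consider the ring with $\omega\ge2$ and even $N\ge C\omega^4$.*

*(a) If $2\le k\le(1-\epsilon)\omega$, then $F_k^\delta\le2^{-\omega}$ for $\delta=C\omega^2e^{-\epsilon^{3/2}\omega/4}$.*

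*(b) If $(1+\epsilon)\omega+C_\epsilon\ln N\le k\le N/2$, then $F_k^\delta\ge1-N^{-1}-2Nk\delta$. Here $C_\epsilon$ depends only on $\epsilon$.*

*Proof.* (a) We damp the fastest pairs, which lie near $x=0$. Put $\beta=\sqrt\epsilon/2$ and $m=\lceil\beta\omega\rceil$, and let

$$
f=e^{-i\omega x}\big(1-(1-x^2)^m\big).
$$

Then $|f|\le1/4$ for $0<x<1/(2\sqrt m)$. So in Lemma 2 we have $K_1\ge cN\omega^{-5/2}\ge\omega$.

An entry of $f(X)-e^{-i\omega X}$ at distance $r$ is a signed sum over $l\in\mathbb Z$ of the Fourier coefficients $b_{r+lN}$, where

$$
b_r=\frac1\pi\int_0^\pi\sin^{2m}\!\theta\;e^{-i\omega\cos\theta}\cos r\theta\,d\theta .
$$

Analyticity in the strip $|\operatorname{Im}\theta|\le1$ gives $|b_r|\le e^{C\omega-|r|}$. So the terms with $l\ne0$ contribute at most $e^{-\omega}$.

For $0\le r\le(1-\epsilon)\omega$, move the contour to $\theta+i\beta\sin\theta$. With $y=\sin\theta$, the logarithm of the modulus of the integrand is at most

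$$
2m\ln y+2m\beta^2-\beta\omega y^2+(1-\epsilon)\beta\omega y\ \le\ -\epsilon\beta\omega+2m\beta^2\ \le\ -\tfrac14\epsilon^{3/2}\omega+\tfrac12 .
$$

The first inequality uses $\ln y\le y-1$. Lemma 2 therefore applies with $\delta_1=Ce^{-\epsilon^{3/2}\omega/4}$.

(b) Choose $\beta>0$ with $\sinh\beta=(1+\epsilon)\beta$. The $r$-th Chebyshev coefficient of $e^{-i\omega x}$ has modulus at most $2e^{\omega\sinh\beta-r\beta}$. For $C_\epsilon$ large enough, the truncation $p$ at degree $n$ satisfies $|pe^{i\omega x}-1|\le N^{-2}/10$ and $p=p^\sharp$. After normalisation, Lemma 1 applies with $\varepsilon=N^{-2}$ and $p_{\max}=2$. ∎

### C. Conclusion

It remains to compare $\kappa$ with the upper bound for a general quench. We obtain that bound from the certificate of Ref. [3], combined with the factorial form of the Lieb–Robinson bound [14]. The latter states that, for nearest-neighbour terms of norm at most $J$, an evolved single-site operator of norm one is within $(CJt)^r/r!$ of an operator on $2r+1$ sites.

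For any initial product state, evolve the single-site projectors orthogonal to its factors. Their sum annihilates the evolved state and dominates the projector orthogonal to it. So every state with the same reductions on $2r+1$ sites has infidelity at most $2N(CJt)^r/r!$. Blocks of length

$$
O\!\left(Jt+\frac{\ln N}{\ln\big(e+\ln N/(Jt)\big)}\right)
$$

therefore always suffice.

By Eq. (6), $R(s)$ lies between constant multiples of $\ln(s_*/s)$ for $0<s\le s_*$. Hence $\kappa$ has exactly this order. Under the hypotheses of Corollary 7, no general result on certification from local reductions can improve this block length by more than a constant factor.
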